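# One concentration bound gives the SECOM correlation rate for light-tailed microbiome data, up to two bias terms

Claude

*Autonomous unpublished manuscript*

**The SECOM method estimates correlations among $d$ microbial taxa from $n$ samples that contain zeros and have unknown sampling fractions. Its main theorem asserts a largest entrywise error of order $\sqrt{\log d/n}$. We show that this assertion is false under its printed hypotheses, and give a short proof of a corrected version. We keep the original condition on the presence of taxa, and assume sub-Gaussian log abundances and errors, variances bounded away from zero, and $\log d=o(n)$. The error is then $O_p(\sqrt{\log d/n}+\beta+\kappa)$ for two explicit bias terms $\beta$ and $\kappa$, provided they tend to zero. Both vanish when the sampling fractions are known. The proof applies one elementary tail bound to one Gram matrix. Counterexamples show that neither bias term, nor the tail condition, can be omitted.**

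Sequencing measures the abundance of taxon $j$ in sample $i$ only up to a sampling fraction and a sequencing efficiency. Lin, Eggesbø and Peddada¹ model the logarithm of a nonzero count as $s_i+c_j+a_{ij}+e_{ij}$. Here $s_i$ and $c_j$ are the two nuisance effects, $a_{ij}$ is the true log abundance and $e_{ij}$ is noise. Their method, Sparse Estimation of Correlations among Microbiomes (SECOM), removes the nuisance effects by centering. It then forms a correlation matrix $R_n$, using for each pair of taxa the samples that contain both.

Let $R$ be the correlation matrix of the variables $a_{ij}+e_{ij}$. Theorem 1 of ref. 1, on which its guarantee for sparse estimation is built, asserts that

$$\|R_n-R\|_\infty=O_p\left(\sqrt{\frac{\log d}{n}}\right). \tag{1}$$

It has two hypotheses. The *sparsity condition* asks that the variances of the $a_{ij}$ be bounded and that their off-diagonal covariances sum to $o(d^2)$. The *presence condition* asks that every pair of taxa occur together with average probability bounded away from zero.

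Bounds like (1) are known for incomplete, light-tailed data without sampling fractions²⁻⁵. Their proofs deal separately with random sample counts, estimated means and cross-products. For compositional data without zeros, centering each sample is known to leave a bias⁶.

In this work, we handle all of these effects in one argument. Counts, sums and cross-products are entries of a single Gram matrix with independent summands. Once that matrix is close to its expectation, the rest is algebra. We cannot prove (1) from the printed hypotheses alone, because it is false in that generality. We prove the corrected bound, recover (1) under explicit conditions, and show why corrections are needed. Precise statements are in the Methods section and proofs are in the Supplementary Methods.

## Results

### The corrected rate

Assume the presence condition, sub-Gaussian tails, variances bounded away from zero, and $\log d=o(n)$. The last condition is exactly the range in which the rate in (1) tends to zero. Theorem 1 gives

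$$\|R_n-R\|_\infty=O_p\left(\sqrt{\frac{\log d}{n}}+\beta+\kappa\right) \tag{2}$$

whenever $\beta+\kappa\to0$ in probability. The term $\beta$ measures the covariance between a taxon and the average used to center its sample. The term $\kappa$ measures how much the mean log sampling fraction differs among the sets of samples in which different taxa occur.

Under these assumptions, (1) holds when the sampling fractions are known, with no sparsity at all. It also holds for the estimated sampling fractions under three further conditions (Corollary 1):

- The covariance matrix has bounded absolute row sums.
- Each sample contains at least $\sqrt n$ taxa.
- Either there are no zeros, or the $s_i$ are bounded and each taxon has the same chance of presence in every sample.

The next three examples satisfy both printed hypotheses and violate (1). In each, the errors are Gaussian with an arbitrary fixed variance $\sigma_e^2>0$.

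### Illustration 1: the compositional bias

Take Gaussian log abundances with unit variances and no zeros. Give the first $k$ taxa pairwise covariance $1/2$, and make all other pairs independent. The sparsity condition holds when $k=o(d)$. In the following two cases, the error is at least a constant times $k/d$ with probability tending to one.

- If $k=1$ and $n=d^3$, this lower bound is of order $1/d$, whereas (1) claims $d^{-3/2}\sqrt{\log d}$.
- If $d=n^2$ and $k=\lceil d/\log d\rceil$, it is of order $1/\log n$. So (1) also fails when taxa far outnumber samples.

### Illustration 2: heavy tails

Take no zeros, $d=n^4$, and independent symmetric $a_{ij}$ with $P(|a_{ij}|>t)=t^{-3}$ for $t\ge1$. The variances are finite, $R=I$, $\beta=O(1/d)$ and $\kappa=0$. Nevertheless, the largest off-diagonal entry of $R_n$ tends to $1$ in probability, even with known sampling fractions.

### Illustration 3: zeros related to the sampling fraction

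Take $n$ even, $d=n^2$, and independent standard normal $a_{ij}$. Half of the samples contain all taxa and have $s_i=0$. The others contain only the first $d/2$ taxa and have $s_i=8$. Then $R=I$ and $\beta=O(1/d)$, but $\kappa=4$. The estimated correlation of the first two taxa tends to $1/(2+\sigma_e^2)$ in probability.

## Discussion

Two observations shorten the proof. First, treating the presence indicators as extra data columns lets one tail bound control counts, means and products together. Second, the estimated taxon means alter each corrected observation by a uniformly small amount, so they can be absorbed in a single remainder. No polarization identity, inequality for quadratic forms, or separate lemma on random denominators is needed.

The compositional term has the right order. Under the assumptions of (2), with estimated sampling fractions, no zeros and nonnegative covariances, (1) holds if and only if $\beta=O(\sqrt{\log d/n})$ (Theorem 2). We do not claim that the dependence on $\kappa$ is optimal, or that sub-Gaussian tails are the weakest possible.

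We did not have access to the supplementary proofs of ref. 1. Our counterexamples concern the theorem as stated in its main text, and our comparison of proofs is with refs. 2–5. We do not treat the Spearman or distance correlation versions of SECOM, or weights estimated from the abundances.

## Methods

### Description of some existing results

**Structural zeros.** The closest result is Lemma 3.1 of Kaul, Davidov and Peddada². It gives the entrywise rate for the same covariance estimator under the same presence condition, for Gaussian data without sampling fractions. Its proof rests on two auxiliary results. It polarizes products into squares, applies a Chernoff bound given the pattern of zeros, and then averages over the random counts using Hoeffding's inequality.

**Missing data.** Kolar and Xing³ treat independently missing entries. Cai and Zhang⁴ condition on the pattern and obtain stronger, spectral-norm bounds for submatrices in a linear sub-Gaussian model. Park, Wang and Lim⁵ allow sub-Gaussian coordinates and dependence within a pattern. They treat unknown means through a variant of the Hanson–Wright inequality, and unknown presence probabilities through a separate bound on reciprocal frequencies.

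**Compositional data.** For data without zeros, Cao, Lin and Li⁶ bound the difference between the true and centered log-ratio covariance matrices. Inequality (8) below is a weighted version of their Proposition 1 that allows zeros.

**Standard tools.** Lemma 1 is the usual Chernoff argument, in an elementary form like that used by Cai, Liu and Luo⁷. Expressing a statistic as a smooth function of averages is the classical delta method. Theorem 3 uses the standard argument for $\ell_1$-penalized estimators⁸˒⁹.

### Model set-up

Throughout, $d\ge2$. The notation is collected in Table 1.

**Table 1 | Notation**

| Symbol | Meaning |
|---|---|
| $M_{ij}$ | Indicator that taxon $j$ is present in sample $i$ |
| $d(i)$ | The nonempty set of taxa present in sample $i$ |
| $n(l)$, $n(l,m)$ | The samples containing taxon $l$, and those containing both $l$ and $m$ |
| $\bar f_j$ | Average of $f_{ij}$, or of $f_i$, over $i\in n(j)$ |
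| $\Vert\cdot\Vert_\infty$, $\Vert\cdot\Vert_F$, $\vert\cdot\vert_1$ | Largest absolute entry, Frobenius norm, sum of absolute entries |

For $j\in d(i)$ we observe $o_{ij}=s_i+c_j+a_{ij}+e_{ij}$, where $s_i$ and $c_j$ are nonrandom. The triples $(M_i,a_i,e_i)$ are independent across samples. As in ref. 2, moments are specified conditionally on the pattern $M_i$. Given $M_i$, the present $a_{ij}$ have means $\alpha_j$ and covariances $\sigma^0_{jk}$. The errors are then i.i.d., independent of $a_i$, with mean zero and variance $\sigma_e^2$.

Put $z_{ij}=a_{ij}-\alpha_j+e_{ij}$ for $j\in d(i)$, and $z_{ij}=0$ otherwise. With $\Gamma=[\sigma^0_{jk}]+\sigma_e^2I$,

$$E(z_{ij}\mid M_i)=0,\qquad E(z_{ij}z_{ik}\mid M_i)=\Gamma_{jk}\qquad (j,k\in d(i)). \tag{3}$$

The target $R=[\rho_{lm}]$ is the correlation matrix of $\Gamma$. This is the matrix $R$ of ref. 1, whose covariance matrix is $(1-1/n)\Gamma$.

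**Assumption A** (presence, as in ref. 1). There is a constant $\delta>0$ such that, for all $l,m$,

$$\frac1n\sum_{i=1}^nP(M_{il}=M_{im}=1)\ge\delta.$$

**Assumption B** (tails and scale). There are constants $B\ge1$ and $\gamma>0$ such that, for all $i,j$,

$$E\{\exp(z_{ij}^2/B)\mid M_i\}\le2,\qquad \Gamma_{jj}\ge\gamma.$$

**Remark 1.** The variance bound holds with $\gamma=\sigma_e^2$ for any fixed nondegenerate error law. The tail bound holds for Gaussian data with bounded variances. It concerns one taxon at a time and does not restrict the dependence among taxa.

### Estimation of linear correlation coefficients

Fix positive numbers $\omega_1,\dots,\omega_d$, and put $w_{ik}=M_{ik}\omega_k/\sum_{j\in d(i)}\omega_j$. The two choices in ref. 1 are $\omega_k=1$ and $\omega_k=1/\Gamma_{kk}$. For $j\in d(i)$, the corrected observation is

$$\hat y_{ij}=(o_{ij}-\bar o_j)-\sum_{k\in d(i)}w_{ik}(o_{ik}-\bar o_k). \tag{4}$$

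Since zeros have no logarithm, $\bar o_j$ is taken over $n(j)$. Let $\hat\mu_j$ be the average of $\hat y_{ij}$ over $n(j)$, and set

$$\hat\sigma_{lm}=\frac1{|n(l,m)|}\sum_{i\in n(l,m)}(\hat y_{il}-\hat\mu_l)(\hat y_{im}-\hat\mu_m),\qquad \hat\rho_{lm}=\frac{\hat\sigma_{lm}}{\sqrt{\hat\sigma_{ll}\hat\sigma_{mm}}}.$$

Write $\hat\Sigma_n=[\hat\sigma_{lm}]$ and $R_n=[\hat\rho_{lm}]$. With $g_{il}=\sum_kw_{ik}\Gamma_{kl}$, the two bias terms are

$$\beta=\frac1n\sum_{i=1}^nE\max_{l\in d(i)}|g_{il}|,\qquad \kappa=\max_{j,k}|\bar s_j-\bar s_k|,$$

where the last maximum is over taxa seen at least once. Thus $\beta$ is nonrandom, and $\kappa=0$ when there are no zeros.

We say that the *sampling fractions are known* if the sum in (4) is replaced by the quantity it estimates, $s_i-\bar s$, where $\bar s=n^{-1}\sum_is_i$. In that case we set $w_{ik}=0$ and $\beta=\kappa=0$.

**Theorem 1.** *Under Assumptions A and B, there are constants $c,C>0$, depending only on $B,\gamma,\delta$, with the following property. For every $\varepsilon\in(0,1]$, outside an event of probability at most $18d^2e^{-n\varepsilon^2}$, the inequality $\eta:=\varepsilon+\beta+\kappa\le c$ implies that $R_n$ is well defined and*

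$$\|\hat\Sigma_n-\Gamma\|_\infty\le C\eta,\qquad \|R_n-R\|_\infty\le C\eta.$$

*In particular, (2) holds if $\log d=o(n)$ and $\beta+\kappa\to0$ in probability.*

**Corollary 1.** *Suppose Assumptions A and B hold and $\log d=o(n)$. Then (1) holds in each of the following cases.*

*(i) The sampling fractions are known.*

*(ii) They are estimated by (4), with either choice of weights from ref. 1, and*

$$\max_l\sum_m|\sigma^0_{lm}|=O(1),\qquad \frac1n\sum_{i=1}^nE\frac1{|d(i)|}=O\left(\sqrt{\frac{\log d}n}\right).$$

*In addition, either there are no zeros, or $\max_i|s_i|=O(1)$ and $P(M_{ij}=1)$ does not depend on $i$.*

*In both cases there is a constant $C'$ such that, for large $n$, $\|R_n-R\|_\infty\le C'\sqrt{\log d/n}$ with probability at least $1-20d^{-2}$.*

**Remark 2.** In case (i), rescaling a taxon changes neither $R_n$ nor $R$. It is therefore enough that Assumption B hold for $z_{ij}/\sqrt{\Gamma_{jj}}$, which is automatic for Gaussian data with positive variances.

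**Theorem 2.** *Suppose Assumptions A and B hold, $\log d=o(n)$ and $\beta\to0$. Suppose also that the sampling fractions are estimated by (4), there are no zeros, and all $\Gamma_{lm}\ge0$. Then there is a constant $c'>0$ such that $\|R_n-R\|_\infty\ge c'\beta$ with probability tending to one. Hence, in this setting, (1) holds if and only if $\beta=O(\sqrt{\log d/n})$.*

Finally, fix $\tau>0$. The sparse estimator $\hat R$ of refs. 1 and 9 minimizes

$$F(Q)=\tfrac12\|Q-R_n\|_F^2+\lambda|Q|_1$$

over symmetric matrices $Q\succeq\tau I$ with unit diagonal. Let $q$ be the number of nonzero off-diagonal entries of $R$.

**Theorem 3.** *If $R\succeq\tau I$ and $\lambda\ge\|R_n-R\|_\infty$, then $\|\hat R-R\|_F^2\le4q\lambda^2$. In particular, if $R\succeq\tau I$, the hypotheses of Corollary 1 hold and $d\to\infty$, then the choice $\lambda=C'\sqrt{\log d/n}$ gives $\|\hat R-R\|_F^2=O_p(q\log d/n)$.*

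## Supplementary Methods

### Proof of Theorem 1

**Lemma 1.** *If $X_1,\dots,X_n$ are independent, $Ee^{|X_i|}\le2$ and $0<\varepsilon\le1$, then*

$$P\left(\Big|\frac1n\sum_i(X_i-EX_i)\Big|>3\varepsilon\right)\le2e^{-n\varepsilon^2}.$$

*Proof.* For $t=\pm\varepsilon$, the exponential series gives $e^{tx}\le1+tx+\varepsilon^2e^{|x|}$. Hence $Ee^{tX_i}\le\exp(tEX_i+2\varepsilon^2)$. By independence and Markov's inequality, each tail has probability at most $e^{2n\varepsilon^2-3n\varepsilon^2}$. ∎

**Step 1: one Gram matrix.** Put

$$u_i=\sum_kw_{ik}z_{ik},\qquad v_{ij}=M_{ij}(z_{ij}-u_i).$$

Consider the $3d$ columns $(M_{ij})_i$, $(z_{ij})_i$ and $(v_{ij})_i$, denoted in this proof by $M_j$, $z_j$ and $v_j$. For two of them, write $\langle f,f'\rangle=n^{-1}\sum_if_if'_i$.

Every entry satisfies $E\exp(f_i^2/4B)\le2$. This is immediate for $M_{ij}$ and $z_{ij}$. For $v_{ij}$ it follows from Jensen's inequality: given the pattern of sample $i$, $v_{ij}/2$ is a convex combination of $0$, $z_{ij}$ and the $-z_{ik}$.

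Since $e^{|xy|}\le(e^{x^2}+e^{y^2})/2$, Lemma 1 applies to $X_i=f_if'_i/4B$. A union bound shows that, outside an event of probability at most $18d^2e^{-n\varepsilon^2}$,

$$|\langle f,f'\rangle-E\langle f,f'\rangle|\le12B\varepsilon\quad\text{for all pairs of columns.} \tag{5}$$

From now on, assume (5) and $\eta\le c$, with $c$ sufficiently small. All implied constants depend only on $B,\gamma,\delta$.

**Step 2: reading its entries.** Put $N_{lm}=\langle M_l,M_m\rangle=|n(l,m)|/n$. Assumption A gives $EN_{lm}\ge\delta$, and (3) gives $E\langle M_l,z_l\rangle=E\langle M_l,v_l\rangle=0$. The inequality $1+x\le e^x$ gives $E\langle v_l,v_l\rangle\le4B$ and $\Gamma_{ll}\le B$, so $|\Gamma_{lm}|\le B$. By (5),

$$N_{lm}\ge\delta/2,\qquad |\bar z_l|+|\bar v_l|=O(\varepsilon),\qquad \langle v_l,v_l\rangle=O(1). \tag{6}$$

By (3), on any pattern with $l,m\in d(i)$, the conditional expectation of $v_{il}v_{im}$ is

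$$\Gamma_{lm}-g_{il}-g_{im}+\sum_kw_{ik}g_{ik}. \tag{7}$$

On the other patterns, $v_{il}v_{im}=0$. Averaging gives

$$|E\langle v_l,v_m\rangle-\Gamma_{lm}EN_{lm}|\le3\beta. \tag{8}$$

Together with (5), this yields $\langle v_l,v_m\rangle=\Gamma_{lm}N_{lm}+O(\eta)$.

**Step 3: the estimator.** Put $r_i=\sum_kw_{ik}(\bar s_k+\bar z_k)$. Substituting $o_{ij}-\bar o_j=s_i+z_{ij}-\bar s_j-\bar z_j$ in (4) gives

$$\hat y_{ij}-\hat\mu_j=v_{ij}+(r_i-\bar r_j-\bar v_j). \tag{9}$$

This identity also holds for known sampling fractions, where $v=z$ and $r=0$. With estimated fractions, each $r_i$ is a convex combination of the numbers $\bar s_k+\bar z_k$. In either case $|r_i-\bar r_j|\le\kappa+2\max_k|\bar z_k|$, so by (6) the parenthesis in (9) is $O(\eta)$, uniformly in $i$ and $j$.

Cauchy–Schwarz and (6) give $n^{-1}\sum_i|v_{il}|=O(1)$. Multiplying out (9) therefore gives

$$N_{lm}\hat\sigma_{lm}=\langle v_l,v_m\rangle+O(\eta)=N_{lm}\Gamma_{lm}+O(\eta).$$

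Dividing by $N_{lm}\ge\delta/2$ proves the bound for $\hat\Sigma_n$.

For small $c$ we then have $\hat\sigma_{ll}\ge\gamma/2$ and $|\hat\sigma_{lm}|\le2B$. The function $x/\sqrt{yy'}$ has bounded gradient on the convex set $|x|\le2B$, $y,y'\ge\gamma/2$. This proves the bound for $R_n$.

For (2), take $\varepsilon=t\sqrt{\log d/n}$. The exceptional probability is at most $18d^{2-t^2}$, which tends to zero as $t\to\infty$, uniformly in $d\ge2$. ∎

### Proof of Corollary 1

Again take $\varepsilon=t\sqrt{\log d/n}$. Case (i) is immediate from Theorem 1.

In case (ii), $w_{ik}\le B/(\gamma|d(i)|)$ and $\Gamma$ has bounded absolute row sums. Thus $|g_{il}|=O(1/|d(i)|)$, and so $\beta=O(\sqrt{\log d/n})$.

If there are no zeros, then $\kappa=0$. Otherwise, choose a constant $S>0$ with all $|s_i|\le S$, and apply Lemma 1 to $X_i=M_{ij}(s_i-\bar s)/4S$. These variables are bounded by $1/2$. Their expectations sum to zero because $P(M_{ij}=1)$ does not depend on $i$. Outside a further event of probability at most $2de^{-n\varepsilon^2}$, we obtain

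$$N_{jj}|\bar s_j-\bar s|\le12S\varepsilon\quad\text{for all }j.$$

For large $n$, (5) gives $N_{jj}\ge\delta/2$, so $\kappa=O(\varepsilon)$. Theorem 1 now gives (1), and $t=2$ gives the last assertion. ∎

### Proof of Theorem 2

With no zeros, $w_{ik}=w_k$ does not depend on $i$, and $\beta=\sum_mw_m\Gamma_{lm}$ for some $l$. By (4), $\sum_mw_m\hat y_{im}=0$ for every $i$. Hence $\sum_mw_m\hat\sigma_{lm}=0$.

Theorem 1 with $\varepsilon=(\log d/n)^{1/4}$ shows that, with probability tending to one, all $\hat\sigma_{mm}$ lie in $[\gamma/2,2B]$. On that event $\sum_mw_m\sqrt{\hat\sigma_{mm}}\,\hat\rho_{lm}=0$. Using $\rho_{lm}\ge\Gamma_{lm}/B\ge0$, we get

$$\sqrt{2B}\,\|R_n-R\|_\infty\ge\sum_mw_m\sqrt{\hat\sigma_{mm}}\,(\rho_{lm}-\hat\rho_{lm})\ge\frac{\sqrt{\gamma/2}}{B}\,\beta.$$

The equivalence follows from this bound and (2). ∎

### Proof of Theorem 3

Let $\Delta=\hat R-R$. The constraint set is convex and contains $R$, and $F$ is strongly convex with modulus one. Hence $F(R)-F(\hat R)\ge\frac12\|\Delta\|_F^2$. Expanding the squares gives

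$$\|\Delta\|_F^2\le\operatorname{tr}\{\Delta(R_n-R)\}+\lambda(|R|_1-|\hat R|_1)\le\lambda(|\Delta|_1+|R|_1-|\hat R|_1).$$

Diagonal entries, and entries with $\rho_{lm}=0$, contribute nothing to the last expression. Each of the other $q$ entries contributes at most $2\lambda|\Delta_{lm}|$. Thus $\|\Delta\|_F^2\le2\lambda\sqrt q\,\|\Delta\|_F$, which proves the first assertion. The second follows from Corollary 1. ∎

### Verification of the illustrations

In each example all variances are equal, so both choices of weights give $w_{ik}=M_{ik}/|d(i)|$. Every pair of taxa occurs in at least half of the samples, so the presence condition holds. The off-diagonal covariances sum to $k(k-1)/2$ in the first example and to zero in the others, so the sparsity condition holds too.

**Illustration 1.** Here $\beta=\{(k+1)/2+\sigma_e^2\}/d\to0$, and Theorem 2 applies in both cases.

**Illustration 2.** The number of $j$ with $a_{1j}>n$ is binomial with mean $n/2$. It is therefore at least two with probability tending to one. Let $l$ and $m$ index the two largest values of $a_{1j}$. These indices are independent of the errors and of all other samples. Since $u_1=O_p(1)$,

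$$\min(v_{1l},v_{1m})\ge n-O_p(1),\qquad \sum_{i\ge2}(v_{il}^2+v_{im}^2)=O_p(n).$$

After division by their first entries, the columns $v_l$ and $v_m$ are both within Euclidean distance $O_p(n^{-1/2})$ of $(1,0,\dots,0)$. Centering does not increase distances, and leaves that vector with norm $\sqrt{1-1/n}$. With no zeros $r_i$ is constant, so by (9), $\hat\rho_{lm}$ is the cosine of the angle between the two centered columns. It therefore tends to $1$ in probability. For known sampling fractions, replace $v$ by $z$.

**Illustration 3.** We have $\bar s_k=4$ for $k\le d/2$, and $\bar s_k=0$ otherwise. The two weighted averages of the $\bar z_k$ that appear in the $r_i$ have mean zero and variance $O(1/n)$. Hence $r_i=2+o_p(1)$ on the first half of the samples, and $r_i=4+o_p(1)$ on the second half.

For $j=1,2$, identity (9) becomes

$$\hat y_{ij}-\hat\mu_j=z_{ij}-u_i\mp1+o_p(1),$$

uniformly in $i$, with the minus sign on the first half. Also $n^{-1}\sum_iu_i^2=O_p(1/d)$. The law of large numbers gives $\hat\sigma_{12}\to1$ and $\hat\sigma_{11},\hat\sigma_{22}\to2+\sigma_e^2$ in probability. Thus $\hat\rho_{12}\to1/(2+\sigma_e^2)$, although $\rho_{12}=0$. ∎
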